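\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\GL}{\mathrm{GL}^{+}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\fsl}{\mathfrak{sl}}
\newcommand{\gl}{\mathfrak{gl}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}_{\rm contr}}
\newcommand{\Gd}{\mathcal{G}_{\rm drift}}
\newcommand{\Gt}{\mathcal{G}_{\rm trans}}
\newcommand{\Gp}{\mathrm{G}_{\rm pair}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ad}{ad}

\newtheorem{theorem}{Theorem}
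\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Sharp Graph Conditions for Controllability and Accessibility\\ of Bilinear Systems over $\SO(n)$, $\SL(n)$ and $\GL(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bilinear systems over $\SO(n)$, $\SL(n)$ and $\GL(n)$, $n\ge3$, with an arbitrary drift and with controlled terms taken from the standard bases. Wang, Li, Li, Petersen and Shi showed that connectivity of the union of the drift and controlled graphs decides accessibility when all components of the controlled graph are strongly connected and large enough. We remove these assumptions and give necessary and sufficient conditions for accessibility for every drift and every controlled graph. Over the two noncompact groups, an accessible system is shown to be exactly controllable in every positive time if one controlled term is off-diagonal and, for $\GL(n)$, another is diagonal. For each group we then determine exactly which controlled graphs make connectivity of the union a valid test, for all drifts, of accessibility and of controllability. When the controlled terms are diagonal and span the diagonal matrices modulo scalars, controllability is decided by a signed graph. With one diagonal term over $\GL(n)$, deciding it is NP-hard.
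\end{abstract}

\section{Introduction}

The control theory of bilinear systems on Lie groups rests on the Lie algebra rank condition \cite{brockett72,js,sj,elliott}. This condition characterizes accessibility, and also controllability if the group is compact or the drift is absent. With a drift on a noncompact group, controllability is much harder to decide; see \cite{sontag} for a complexity result on general bilinear systems. Sufficient conditions on semisimple groups were obtained from root space decompositions in \cite{jk,gb,dss}. Over $\SL(n)$, the theory of semigroup actions on flag manifolds \cite{smt} shows that the obstructions are invariant cones in exterior powers \cite{ccsv}, but it leaves open whether a given system has such a cone.

When each input acts on one link of a network, it is natural to ask for conditions on the network itself. Driftless systems are well understood from this point of view \cite{zl,tbg,czl}. Systems with an arbitrary drift were treated by Wang, Li, Li, Petersen and Shi \cite{wang}, who attached one graph to the drift and another to the controlled terms. They proved that a system over $\SO(n)$ is controllable exactly when the union of these graphs is connected, provided every component of the controlled graph has three or more nodes. Over $\SL(n)$ and $\GL(n)$ they obtained analogous tests for accessibility, assuming among other things that every weak component of the controlled digraph is strongly connected and has two or more nodes. Their sequel on structural controllability \cite{wang2} keeps assumptions of this kind. Neither paper establishes controllability with drift over the noncompact groups.

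Some special families of controlled terms have been studied separately. Brockett \cite{brockett83} described the Lie algebra generated by a drift and one matrix of rank one, and R\"uppel \cite{rueppel} considered multivariable output feedback. For symmetric drifts with off-diagonal entries of one sign and diagonal controlled terms, the rank condition was reduced to a Kalman condition in \cite{bdhsy}. Transition matrices reachable in a prescribed time were studied in \cite{ag,lzt} under full state feedback, which in the present setting means that entire rows are controlled.

This paper treats the three systems of \cite{wang}, for $n\ge3$, with an arbitrary nonempty set of controlled terms. The contributions are the following.
\begin{enumerate}
\item Accessibility is characterized by two Kalman conditions, the strong connectivity of an auxiliary digraph and, in some cases, a linear equation and a trace condition. The linear equation is needed only when the controlled links form a matching (Theorems \ref{so}, \ref{sl} and \ref{gl}). Over $\SO(n)$ we also determine the system Lie algebra when controllability fails.
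\item If some controlled term is off-diagonal, accessibility over $\SL(n)$ implies exact controllability in every time $T>0$. The same holds over $\GL(n)$ if there is also a diagonal controlled term (Proposition \ref{time}).
\item We find all controlled graphs for which connectivity of the union decides accessibility, or controllability, for every drift (Theorems \ref{sograph}, \ref{slgraph} and \ref{glgraph}). These theorems contain Theorems 2--5 of \cite{wang}, and their assumptions on the controlled graph cannot be weakened.
\item If all controlled terms are diagonal, accessibility need not imply controllability. We give a signed graph criterion when these terms span the diagonal matrices modulo scalars (Theorem \ref{sign}). For other sets of diagonal terms we characterize only accessibility, and we show that deciding controllability over $\GL(n)$ is NP-hard already for one such term (Theorem \ref{hard}).
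\end{enumerate}

Section \ref{sec:pre} fixes the notation and introduces the graphs. Sections \ref{sec:so}, \ref{sec:sl} and \ref{sec:gl} state the results for the three groups and give examples, and Section \ref{sec:con} concludes. All proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Bilinear Control Systems on Matrix Groups}

Throughout, $n\ge3$ and $m\ge1$. Let $\mathbf G$ be one of the real groups $\SO(n)$, $\SL(n)$, $\GL(n)$, the last being the group of matrices of positive determinant, and let $\mathfrak g$ be its Lie algebra. For a drift $A\in\mathfrak g$ and controlled terms $\mathsf B_1,\dots,\mathsf B_m\in\mathfrak g$, consider
\begin{equation}\label{sys}
\dot X(t)=\Big(A+\sum_{k=1}^m u_k(t)\mathsf B_k\Big)X(t),\qquad X(0)=I,
\end{equation}
with real piecewise constant inputs on which no bound is imposed. Write $\cR_T$ for the set of all values $X(T)$, and $\cR=\bigcup_{T\ge0}\cR_T$. Then $\cR_S\cR_T=\cR_{S+T}$. The \emph{system Lie algebra} $\fL$ is the Lie algebra generated by $A,\mathsf B_1,\dots,\mathsf B_m$.

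\begin{definition}
System \eqref{sys} is accessible if $\cR$ has nonempty interior in $\mathbf G$. It is controllable if $\cR=\mathbf G$, and controllable in every time if $\cR_T=\mathbf G$ for all $T>0$.
\end{definition}

We use the following known results.

\begin{theorem}\label{known}
$(i)$ {\rm\cite{js}} System \eqref{sys} is accessible if and only if $\fL=\mathfrak g$. For compact $\mathbf G$ this is equivalent to controllability.

$(ii)$ {\rm\cite{sj}} If the ideal of $\fL$ generated by $\mathsf B_1,\dots,\mathsf B_m$ equals $\mathfrak g$, then $\cR_T$ has nonempty interior for every $T>0$.

$(iii)$ {\rm\cite[Proposition 5, Theorems 6 and 10]{ccsv}} Let $S\ne\SL(n)$ be a connected subsemigroup of $\SL(n)$ with nonempty interior. Then for some $1\le k\le n-1$, $S$ preserves a closed convex cone in $\bigwedge^k\R^n$ that has nonempty interior and contains no line.
\end{theorem}

Part $(iii)$ is needed only for Theorems \ref{sign} and \ref{hard}.

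\subsection{Interaction Graphs}

Let $\mathrm V=\{1,\dots,n\}$, let $e_1,\dots,e_n$ be the standard basis of $\R^n$, and put
\[
E_{ij}=e_ie_j^\top,\qquad B_{ij}=E_{ij}-E_{ji}\quad(i\ne j),\qquad C_{ij}=E_{ii}-E_{jj}\quad(i\ne j).
\]
Except in Proposition \ref{time}, each controlled term is one of these matrices. An arc $(i,j)$ has \emph{tail} $i$ and \emph{head} $j$. A self-loop counts as a directed cycle, and a digraph with one node is strongly connected. An undirected graph is a \emph{matching} if no two edges share a node, and a \emph{perfect matching} if in addition it has no isolated node.

\begin{definition}
$(i)$ The drift digraph $\Gd$ on $\mathrm V$ has the arcs $(i,j)$ with $i\ne j$ and $[A]_{ij}\ne0$.

$(ii)$ The controlled digraph $\Gc$ on $\mathrm V$ has the arc $(i,j)$ for each controlled term $E_{ij}$, the arcs $(i,j),(j,i)$ for each controlled term $B_{ij}$, and the self-loops $(i,i),(j,j)$ for each controlled term $C_{ij}$.

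$(iii)$ The pair graph $\Gp$ is the undirected graph on $\mathrm V$ with the edge $\{i,j\}$ for each controlled term $E_{ij}$, $B_{ij}$ or $C_{ij}$ with $i\ne j$.

$(iv)$ The nodes of the transfer digraph $\Gt$ are the arcs of $\Gc$. It has a link from $(i,j)$ to $(k,l)$ if $[A^p]_{jk}\ne0$ for some $0\le p\le n-1$.
\end{definition}

Up to self-loops, $\Gd$ and $\Gc$ are the graphs of \cite{wang}. The transfer digraph is modelled on the graph of control channels used in decentralized linear control \cite{cm}.

\begin{definition}\label{defK}
The system satisfies condition {\rm(K)} if
\begin{itemize}
\item[\rm(K1)] the vectors $A^pe_i$, with $0\le p\le n-1$ and $i$ a tail in $\Gc$, span $\R^n$;
\item[\rm(K2)] the vectors $(A^\top)^pe_j$, with $0\le p\le n-1$ and $j$ a head in $\Gc$, span $\R^n$;
\item[\rm(K3)] $\Gt$ is strongly connected.
\end{itemize}
\end{definition}

\begin{definition}
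The digraph $\Gc$ is ordered if, whenever two distinct nodes each lie on no directed cycle, there is a directed path from one of them to the other.
\end{definition}

A directed path through all nodes is ordered. So is every digraph in which at most one node lies on no cycle, which includes all controlled graphs allowed in Theorems 2--5 of \cite{wang}.

\section{Controllability over $\SO(n)$}\label{sec:so}

Let $A\in\so(n)$ and consider
\begin{equation}\label{sysSO}
\dot X(t)=\Big(A+\sum_{k=1}^m u_k(t)B_{i_kj_k}\Big)X(t),\qquad X(0)=I.
\end{equation}
Here $\Gd$ and $\Gc$ are symmetric and may be read as undirected graphs, with $\Gc$ equal to $\Gp$.

\subsection{Main Results}

Let $F_1,\dots,F_r$ be the strongly connected components of $\Gt$. Define
\[
U_s=\spn\{A^pe_i:\ p\ge0,\ (i,j)\in F_s\}\quad(1\le s\le r),\qquad U_0=(U_1+\dots+U_r)^\perp.
\]
Let $A_0$ agree with $A$ on $U_0$ and vanish on $U_0^\perp$. Operators on $U_s$ are likewise extended by zero.

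\begin{theorem}\label{so}
$(i)$ System \eqref{sysSO} is controllable if and only if {\rm(K)} holds and no nonzero skew-symmetric matrix commutes with $A$ and with all controlled terms. The second requirement follows from {\rm(K)} unless $n$ is even and $\Gp$ is a matching.

$(ii)$ In all cases $\R^n=U_0\oplus U_1\oplus\dots\oplus U_r$ orthogonally, and
\[
\fL=\R A_0\oplus\fk_1\oplus\dots\oplus\fk_r.
\]
Each $\fk_s$ is either $\so(U_s)$ or the unitary algebra of an orthogonal complex structure on $U_s$. The latter can occur only if the edges belonging to $F_s$ are pairwise disjoint.
\end{theorem}

Part $(ii)$ addresses, for $\SO(n)$, the question at the end of \cite{wang} about systems that are not fully controllable. The next theorem gives the exact range of validity of the connectivity test.

\begin{theorem}\label{sograph}
Fix the controlled terms of \eqref{sysSO}. The following are equivalent.

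$(a)$ For every $A\in\so(n)$, the system is controllable if and only if $\Gd\cup\Gc$ is connected.

$(b)$ $\Gp$ has at most one isolated node and is not a perfect matching.
\end{theorem}

\begin{remark}
The assumption in \cite[Theorem 2]{wang} requires at least $2n/3$ inputs. The least number compatible with $(b)$ is $\lfloor n/2\rfloor$. It is attained by leaving one node isolated and covering the others by disjoint edges, together with one three-node path if $n$ is even.
\end{remark}

\subsection{Examples}

\noindent{\bf Example 1.} Take $n=6$, $A=B_{12}+B_{23}+B_{24}+B_{56}$, and controlled terms $B_{13},B_{24},B_{46}$. The components of $\Gp$ have sizes $1$, $2$ and $3$ and the union is connected, so the system is controllable by Theorem \ref{sograph}. These are the data printed in \cite[Example 2]{wang}, where $\dim\fL=11$ is reported. That value is incorrect, as one can check directly. We have $[A-B_{24},B_{46}]=B_{45}$ and $[B_{46},B_{45}]=B_{56}$, so $B_{12}+B_{23}\in\fL$. Also $[B_{13},B_{12}+B_{23}]=B_{23}-B_{12}$. Thus $\fL$ contains $B_{12},B_{23},B_{24},B_{45},B_{46}$, which correspond to a spanning tree and generate $\so(6)$.

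\medskip
\noindent{\bf Example 2.} Take $n=4$, $A=B_{13}+aB_{24}$, and controlled terms $B_{12},B_{34}$. Condition (K) holds. A skew-symmetric matrix commuting with both controlled terms has the form $J=xB_{12}+yB_{34}$, and $[J,A]=(ay-x)B_{23}+(ax-y)B_{14}$. Hence the system is controllable exactly when $a\ne\pm1$. For a perfect matching, therefore, the two graphs alone need not determine the answer.

\section{Controllability and Accessibility over $\SL(n)$}\label{sec:sl}

Let $A\in\fsl(n)$, $0\le m_1\le m$, and $i_k\ne j_k$ for all $k$. Consider
\begin{equation}\label{sysSL}
\dot X(t)=\Big(A+\sum_{k=1}^{m_1}u_k(t)E_{i_kj_k}+\sum_{k=m_1+1}^{m}u_k(t)C_{i_kj_k}\Big)X(t),\qquad X(0)=I.
\end{equation}

\begin{definition}
Put $A^\circ=A-\frac1n(\tr A)I$. The system satisfies condition {\rm(F)} if $\Omega=0$ is the only matrix in $\R^{n\times n}$ such that
\begin{equation}\label{form}
Y^\top\Omega+\Omega Y=0\qquad\text{for $Y=A^\circ$ and for every controlled term $Y$.}
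\end{equation}
\end{definition}

In this section $A^\circ=A$. The general form of the definition is used in Section \ref{sec:gl}.

\subsection{Main Results}

The passage from accessibility to controllability rests on the following statement, in which the drift and the other controlled terms are arbitrary.

\begin{proposition}\label{time}
Let $\mathbf G=\SL(n)$ or $\GL(n)$, and let some controlled term of \eqref{sys} be nilpotent of rank one. If $\mathbf G=\GL(n)$, assume also that some controlled term has nonzero trace. If the system is accessible, then it is controllable in every time.
\end{proposition}

Without the prescribed time, the conclusion for $\SL(n)$ can also be deduced from Theorem \ref{known}$(iii)$, and it is close in spirit to \cite{jk,dss}. Our proof does not use flag manifolds. It reduces the problem to Gaussian elimination, which allows the time to be fixed in advance.

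\begin{theorem}\label{sl}
$(i)$ System \eqref{sysSL} is accessible if and only if {\rm(K)} and {\rm(F)} hold.

$(ii)$ Condition {\rm(K)} implies {\rm(F)} if $\Gp$ is not a matching, and also if $m_1\ge1$ and $n$ is odd.

$(iii)$ If $m_1\ge1$, then accessibility, controllability, and controllability in every time are equivalent.
\end{theorem}

In particular, for $m_1\ge1$ and rational $A$, controllability can be decided in polynomial time.

\begin{theorem}\label{slgraph}
Fix the controlled terms of \eqref{sysSL}.

$(i)$ Strong connectivity of $\Gd\cup\Gc$ is equivalent to controllability for every $A\in\fsl(n)$ if and only if $\Gc$ is ordered, $\Gp$ is not a perfect matching, and $m_1\ge1$.

$(ii)$ It is equivalent to accessibility for every $A\in\fsl(n)$ if and only if $\Gc$ is ordered, $\Gp$ is not a perfect matching, and, in case $m_1=0$, $\Gp$ is not a matching.
\end{theorem}

\begin{remark}
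The assumptions of \cite[Theorem 3]{wang} imply those of Theorem \ref{slgraph}$(i)$. Every system shown there to be accessible is therefore controllable in every time.
\end{remark}

\subsection{Examples}

\noindent{\bf Example 3.} Let the controlled terms be $E_{12},E_{23},\dots,E_{n-1,n}$. Then $\Gc$ has no cycle, but it is ordered, and $\Gp$ is not a matching. So $\cR_T=\SL(n)$ for all $T>0$ whenever the union is strongly connected. For instance, $[A]_{n1}\ne0$ suffices, whatever the other entries of $A$ are.

\medskip
\noindent{\bf Example 4.} Let $A=E_{12}+\dots+E_{n-1,n}$, with the single controlled term $E_{n1}$. This is the equation $y^{(n)}=u(t)y$, and (K) holds. For odd $n$, Theorem \ref{sl} shows that every matrix in $\SL(n)$ is the transition matrix on $[0,T]$ for some input. For even $n$, the matrix $\Omega=\sum_i(-1)^iE_{i,n+1-i}$ solves \eqref{form}, and the system is not accessible.

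\section{Controllability and Accessibility over $\GL(n)$}\label{sec:gl}

Let $A\in\gl(n)$ and consider
\begin{equation}\label{sysGL}
\dot X(t)=\Big(A+\sum_{k=1}^m u_k(t)E_{i_kj_k}\Big)X(t),\qquad X(0)=I,
\end{equation}
where $i_k=j_k$ is now allowed.

\subsection{Main Results}

\begin{theorem}\label{gl}
$(i)$ Suppose $\Gc$ has a self-loop. Then \eqref{sysGL} is accessible if and only if {\rm(K)} holds. If $\Gc$ also has an arc that is not a self-loop, then {\rm(K)} is equivalent to controllability and to controllability in every time.

$(ii)$ Suppose $\Gc$ has no self-loop. Then \eqref{sysGL} is not controllable. It is accessible if and only if $\tr A\ne0$ and {\rm(K)} and {\rm(F)} hold. In that case $\cR_T=\{X:\det X=e^{T\tr A}\}$ for every $T>0$.
\end{theorem}

\begin{theorem}\label{glgraph}
Fix the controlled terms of \eqref{sysGL}.

$(i)$ Strong connectivity of $\Gd\cup\Gc$ is equivalent to controllability for every $A$ if and only if $\Gc$ is ordered, has a self-loop, and has an arc that is not a self-loop.

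$(ii)$ If $\Gc$ has a self-loop, strong connectivity of the union is equivalent to accessibility for every $A$ if and only if $\Gc$ is ordered.

$(iii)$ If $\Gc$ has no self-loop, strong connectivity of the union is equivalent to accessibility for every $A$ with $\tr A\ne0$ if and only if $\Gc$ is ordered and $\Gp$ is not a perfect matching.
\end{theorem}

It remains to discuss controllability when all controlled terms are diagonal. Here the signs of the drift matter. If $[A]_{ij}[A]_{ji}\ge0$ for all $i\ne j$, let $\Sigma(A)$ be the undirected graph underlying $\Gd$, and give its edge $\{i,j\}$ the sign $\sigma_{ij}=\sgn([A]_{ij}+[A]_{ji})$. This signed graph is \emph{balanced} if there are $s_1,\dots,s_n\in\{\pm1\}$ with $\sigma_{ij}=s_is_j$ on all edges, and \emph{antibalanced} if the same holds with $\sigma_{ij}=-s_is_j$.

\begin{theorem}\label{sign}
Consider either system \eqref{sysGL} with $\Gc$ consisting only of self-loops, at $n-1$ or more nodes, or system \eqref{sysSL} with $m_1=0$ and $\Gp$ connected. The system is controllable if and only if $\Gd$ is strongly connected and one of the following holds:

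$(a)$ $[A]_{ij}[A]_{ji}<0$ for some $i\ne j$;

$(b)$ there is no such pair, $\Sigma(A)$ has a node of degree at least three, and $\Sigma(A)$ is neither balanced nor antibalanced.
\end{theorem}

Inequalities of type $(a)$ go back to \cite{jk,gb}. The obstructions excluded in $(b)$ are the invariant orthants studied in \cite{sachkov} and the sign patterns of $k$-positive systems \cite{wm}. Theorem \ref{sign} says that there are no others. With fewer self-loops, no efficient general criterion exists unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{hard}
Given $n$ and a rational $n\times n$ matrix $A$, it is NP-hard to decide whether $\dot X=(A+uE_{11})X$ is controllable over $\GL(n)$, even among accessible systems.
\end{theorem}

Compared with \cite{sontag}, the point is that the controlled term is a single matrix unit. If $E_{12}$ is added as a second controlled term, the problem is solvable in polynomial time by Theorem \ref{gl}.

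\subsection{Examples}

\noindent{\bf Example 5.} Take $n=4$, $A=E_{12}+E_{23}+E_{31}+aE_{24}+E_{41}$ with $a\ne0$, and controlled terms $E_{11},E_{22},E_{33}$. The system is accessible by Theorem \ref{glgraph}$(ii)$. In $\Sigma(A)$, node $1$ has degree three, the triangle $123$ has positive sign product, and the triangle $124$ has the sign of $a$. By Theorem \ref{sign}, the system is controllable exactly when $a<0$. After adding any one off-diagonal controlled term, it is controllable in every time for both signs of $a$.

\section{Conclusions}\label{sec:con}

For $n\ge3$ and controlled terms from the standard bases, we have characterized accessibility over $\SO(n)$, $\SL(n)$ and $\GL(n)$ without any assumption on the graphs, and controllability whenever some controlled term is not diagonal. We have also identified all controlled graphs for which connectivity of the union is a valid test for every drift. Controllability with diagonal terms only is not characterized outside the setting of Theorem \ref{sign}. It would be interesting to know where, between Theorems \ref{sign} and \ref{hard}, that problem becomes intractable.

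\section*{Appendix}

\subsection*{A. Auxiliary Lemmas}

Call a subspace \emph{invariant} if $A$ and all controlled terms map it into itself, and call the system \emph{irreducible} over $\R$ or $\CC$ if the only invariant subspaces of $\R^n$ or $\CC^n$ are the trivial ones.

\begin{lemma}\label{irr}
Each of the systems \eqref{sysSO}, \eqref{sysSL}, \eqref{sysGL} is irreducible over $\R$ if and only if {\rm(K)} holds. For \eqref{sysSL} and \eqref{sysGL} the same is true over $\CC$.
\end{lemma}

\begin{proof}
We first claim that the controlled terms preserve a subspace $U$ if and only if
\begin{equation}\label{rule}
\text{for every arc $(i,j)$ of $\Gc$, either $e_i\in U$ or $x_j=0$ for all $x\in U$.}
\end{equation}
For a term $E_{ij}$ this is immediate. A term $C_{ij}$ preserves the same subspaces as the pair $E_{ii},E_{jj}$, since these equal $(C_{ij}^2\pm C_{ij})/2$. For $B_{ij}$, note that $-B_{ij}^2$ is the orthogonal projection onto the plane spanned by $e_i,e_j$, in which $B_{ij}$ has no real eigenvector. So a real subspace is preserved by $B_{ij}$ exactly when it contains this plane or is orthogonal to it. This proves the claim.

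Let $U$ be invariant. If $\Gt$ has a link from $(i,j)$ to $(k,l)$ and $e_k\in U$, then some $A^pe_k\in U$ has nonzero $j$-th coordinate, so $e_i\in U$. Hence
\begin{equation}\label{spread}
\text{if $e_k\in U$ and $\Gt$ has a path from $(i,j)$ to $(k,l)$, then $e_i\in U$.}
\end{equation}
Assume (K) and $U\ne0$. By (K2), some head coordinate does not vanish on $U$. By \eqref{rule}, $e_k\in U$ for some tail $k$. By (K3) and \eqref{spread} this holds for every tail, and by (K1), $U$ is the whole space.

Conversely, the span in (K1) is nonzero and invariant, and the orthogonal complement of the span in (K2) is proper and invariant. So irreducibility implies (K1) and (K2). If (K3) fails, there is a nonempty proper set $F$ of nodes of $\Gt$ that no link enters from outside. Put $U=\spn\{A^pe_k:p\ge0,\ (k,l)\in F\}$. For every arc $(i,j)\notin F$, the Cayley--Hamilton theorem shows that $x_j$ vanishes on $U$. Thus $U$ is nonzero, proper and invariant.
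\end{proof}

In particular, (K) is unchanged when a multiple of $I$ is added to $A$, and it is necessary for accessibility.

\begin{lemma}\label{order}
$(i)$ Condition {\rm(K)} implies that $\Gd\cup\Gc$ is strongly connected.

$(ii)$ If $\Gc$ is ordered, the converse holds.

$(iii)$ If $\Gc$ is not ordered, there is a skew-symmetric $A$ for which $\Gd$ is strongly connected and {\rm(K)} fails.
\end{lemma}

\begin{proof}
A coordinate subspace $\spn\{e_i:i\in P\}$ is invariant exactly when no arc of the union enters $P$ from outside. This gives $(i)$, and for $(ii)$ it remains to show that every invariant subspace $U\subset\R^n$ is a coordinate subspace. Put
\[
P=\{i:e_i\in U\},\qquad Z=\{j:x_j=0\text{ on }U\},\qquad M=\mathrm V\setminus(P\cup Z).
\]
By \eqref{rule}, every arc of $\Gc$ with tail in $M\cup Z$ has its head in $Z$. So every walk of positive length in $\Gc$ that starts in $M$ ends in $Z$. The nodes of $M$ therefore lie on no cycle, and none is reachable from another. Since $\Gc$ is ordered, $|M|\le1$. If $M=\{a\}$, take $x\in U$ with $x_a\ne0$ and subtract its components in $P$. This gives $e_a\in U$, a contradiction. So $M=\emptyset$, as required.

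For $(iii)$, take distinct nodes $a,b$ on no cycle, neither reachable from the other. Let $Z$ be the set of ends of walks of positive length in $\Gc$ starting at $a$ or $b$. Then $a,b\notin Z$. Put $P=\mathrm V\setminus(Z\cup\{a,b\})$ and
\[
v=e_a+e_b,\qquad w=e_a-e_b,\qquad y=\sum_{i\in P}e_i,\qquad z=\sum_{j\in Z}e_j.
\]
Every arc of $\Gc$ has its tail in $P$ or its head in $Z$, so the nonzero proper subspace $U=\R v+\spn\{e_i:i\in P\}$ satisfies \eqref{rule}. The matrix
\[
A=vy^\top-yv^\top+wz^\top-zw^\top
\]
preserves $U$, because $v,y\in U$ and $w,z\perp U$. Its digraph joins each of $a,b$ in both directions to each node outside $\{a,b\}$. As $n\ge3$, it is strongly connected.
\end{proof}

The next lemma is not new. Parts $(ii)$ and $(iii)$ follow from a theorem of Kostant, see \cite[Chapter 1]{katz}. We include a direct proof of what we need.

\begin{lemma}\label{lie}
Let $\fl\subset\gl(d,\CC)$ be a complex Lie algebra acting irreducibly on $\CC^d$.

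$(i)$ If $\fl$ contains a projection $H$ of rank one, then $\fl=\gl(d,\CC)$.

$(ii)$ If $d\ge3$, $\fl\subset\fsl(d,\CC)$, and $\fl$ contains a diagonalizable $H$ with eigenvalues $1,-1,0,\dots,0$, then $\fl=\fsl(d,\CC)$ or $\fl$ preserves a nonzero bilinear form.

$(iii)$ If moreover $\fl\subset\so(d,\CC)$ in $(ii)$, then $\fl=\so(d,\CC)$.
\end{lemma}

\begin{proof}
Let $\fl_p$ be the eigenspace of $\ad H$ in $\fl$ for the eigenvalue $p$, and let $W=\ker H$. Choose nonzero $e$ with $He=e$ and, in $(ii)$ and $(iii)$, nonzero $f$ with $Hf=-f$. Let $e^*$, $f^*$, $W^*$ denote the dual decomposition of the row vectors, with $e^*e=f^*f=1$. The line $\CC e$ is preserved by $\fl_p$ for $p\ge0$. By irreducibility and the Poincar\'e--Birkhoff--Witt theorem, $\CC^d$ is generated from $e$ by the $\fl_p$ with $p<0$. Comparing eigenvalues of $H$ gives $\fl_{-1}e=W$. The same argument applies to the dual representation and, in $(ii)$ and $(iii)$, to $-H$. Thus
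\begin{equation}\label{onto}
\fl_{-1}e=W,\qquad e^*\fl_1=W^*,\qquad \fl_1f=W,\qquad f^*\fl_{-1}=W^*.
\end{equation}

$(i)$ The first two identities give $\fl_{-1}=We^*$ and $\fl_1=eW^*$. Together with $H$ these generate $\gl(d,\CC)$.

$(ii)$ Elements of $\fl_{-1}$ have the form $we^*+f\varphi$, and elements of $\fl_1$ have the form $e\varphi+wf^*$, with $w\in W$ and $\varphi\in W^*$. By \eqref{onto}, in each of the two spaces both $w$ and $\varphi$ take all values.

Suppose first that $w_0e^*\in\fl$ for some nonzero $w_0\in W$. Choose $Z=e\varphi_0+wf^*\in\fl_1$ with $\varphi_0w_0=1$. Then
\[
D=[w_0e^*,Z]=w_0\varphi_0-ee^*\in\fl_0.
\]
The operator $\ad D$ preserves $We^*$, $fW^*$, $eW^*$ and $Wf^*$, with eigenvalues in $\{1,2\}$, $\{-1,0\}$, $\{-2,-1\}$ and $\{0,1\}$, respectively. It therefore separates the two parts of every element of $\fl_{-1}$ and of $\fl_1$. So $\fl$ contains all four spaces, and these generate $\fsl(d,\CC)$.

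Otherwise the map $\fl_{-1}\to W^*$ is injective, hence bijective, and by dimension so is the map $\fl_{-1}\to W$. Let $Y\in\fl_0$ act as $\alpha$ on $e$, as $\beta$ on $f$, and as $Y_0$ on $W$. Then
\[
[Y,we^*+f\varphi]=(Y_0-\alpha)we^*+f\varphi(\beta-Y_0).
\]
Computing the trace of $\ad Y$ on $\fl_{-1}$ through the two bijections gives
\[
\tr Y_0-(d-2)\alpha=(d-2)\beta-\tr Y_0.
\]
Since $\tr Y_0=-\alpha-\beta$, we obtain $\alpha+\beta=0$. Now let $\fl$ act on rows by $\varphi\mapsto-\varphi Y$. The line through $(e,f^*)$ in $\CC^d\oplus(\CC^d)^*$ is then preserved by $\fl_p$ for all $p\ge0$. In the submodule that it generates, this line is the whole eigenspace of $H$ for the eigenvalue $1$. So the submodule contains neither of the two irreducible summands, and it projects onto both. It is the graph of an isomorphism $\CC^d\to(\CC^d)^*$, which is an invariant bilinear form.

$(iii)$ Here $e$ and $f$ are isotropic and orthogonal to $W$, and we may take $e^\top f=1$. Write $x\wedge y=xy^\top-yx^\top$, so that $H=e\wedge f$. The eigenspaces of $\ad H$ in $\so(d,\CC)$ for $1$ and $-1$ are $e\wedge W$ and $f\wedge W$. They have dimension $d-2$, so by \eqref{onto} they lie in $\fl$. Finally $[e\wedge w,f\wedge w']=-w\wedge w'-(w^\top w')H$, so $\fl$ contains $W\wedge W$ as well.
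\end{proof}

\subsection*{B. Proofs of Theorems \ref{so} and \ref{sograph}}

\subsubsection*{B.1 Proof of Theorem \ref{so}}

\noindent{\it Step 1: the decomposition of $\R^n$.} Taking $p=0$ shows that $(i,j)$ and $(j,i)$ are linked in both directions in $\Gt$. Since $[A^p]_{jk}=\pm[A^p]_{kj}$, a link from $(i,j)$ to $(k,l)$ yields one from $(l,k)$ to $(j,i)$. Hence each $F_s$ is closed under reversal of arcs, and no link joins different components. It follows that $(A^pe_j)^\top A^qe_k=\pm[A^{p+q}]_{jk}=0$ when $j$ and $k$ are endpoints of arcs in different components. So $U_0,\dots,U_r$ are mutually orthogonal. They are invariant, since $A$ is skew-symmetric and a term $B_{ij}$ with $(i,j)\in F_s$ maps into $U_s$ and vanishes on $U_s^\perp$.

Let $s\ge1$, and let $U\subset U_s$ be nonzero and invariant. Then $x_j$ is nonzero on $U$ for some $(i,j)\in F_s$, since otherwise $U\perp U_s$. By \eqref{rule} and \eqref{spread}, $U=U_s$. So $\fL$ acts irreducibly on $U_s$.

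\smallskip
\noindent{\it Step 2: the restrictions.} Let $\fk_s$ be the restriction of $\fL$ to $U_s$, and fix $(i,j)\in F_s$. The commutant of $\fk_s$ is closed under transposition, and its symmetric elements are scalars by irreducibility.

Suppose it contains no nonzero skew-symmetric operator. Then $\dim U_s\ge3$ and the commutant consists of scalars. The complexified representation is completely reducible, so it is irreducible. Lemma \ref{lie}$(iii)$ with $H=\sqrt{-1}\,B_{ij}$ gives $\fk_s=\so(U_s)$.

Suppose instead that it contains a skew-symmetric $J\ne0$. Then $J^2$ is a negative scalar, and we normalize it to $-I$. Thus $\fk_s$ lies in the unitary algebra of the complex space $(U_s,J)$. The operator $J$ preserves the image of $B_{ij}$ and equals $\pm B_{ij}$ on this plane. So one of $\pm JB_{ij}$ is a projection of complex rank one. By Lemma \ref{lie}$(i)$, $\fk_s+J\fk_s$ consists of all complex linear operators. Comparing dimensions, $\fk_s$ is the full unitary algebra. Two distinct edges in $F_s$ cannot share a node $j$, for then $J$ would preserve the intersection $\R e_j$ of their planes.

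\smallskip
\noindent{\it Step 3: the direct sum.} The elements of $\fL$ vanishing on $U_s^\perp$ form an ideal of $\fk_s$ that contains $B_{ij}$. No proper ideal of $\fk_s$ contains $B_{ij}$. Indeed, $\so(d)$ is simple for $d=3$ and $d\ge5$, and the nonzero elements of the proper ideals of $\so(4)$ are invertible. In $\mathfrak u(q)$ with $q\ge2$, $B_{ij}$ is neither central nor of complex trace zero, and for $q=1$ it spans the algebra. Hence $\fk_s\subset\fL$ for each $s$, and subtracting the restrictions of $A$ gives $A_0\in\fL$. This proves $(ii)$.

Condition (K) means that $r=1$ and $U_0=0$. As $\so(n)$ has trivial centre, $(i)$ follows from Step 2 and Theorem \ref{known}$(i)$. \qed

\subsubsection*{B.2 Proof of Theorem \ref{sograph}}

For \eqref{sysSO}, the nodes on no cycle of $\Gc$ are the isolated nodes. So $\Gc$ is ordered exactly when at most one node is isolated. Under $(b)$, Lemma \ref{order} shows that connectivity of the union is equivalent to (K). A matching with at most one isolated node is perfect if $n$ is even. Hence Theorem \ref{so}$(i)$ gives $(a)$.

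If two nodes are isolated, $(a)$ fails by Lemma \ref{order}$(iii)$. If $\Gp$ is a perfect matching, label its edges $\{2s-1,2s\}$ and put
\begin{equation}\label{ladder}
J=\sum_{s=1}^{n/2}B_{2s-1,2s},\qquad A=J+\sum_{i=1}^{n-2}B_{i,i+2}.
\end{equation}
Then $\Gd$ is connected and $J$ commutes with $A$ and with all controlled terms. So $(a)$ fails again. \qed

\subsection*{C. Proof of Proposition \ref{time}}

Write the nilpotent term as $bc$, with a column $b\ne0$, a row $c\ne0$, and $cb=0$. Let $Q_T$ be the closure of $\cR_T$ in $\mathbf G$. The ideal of $\fL=\mathfrak g$ generated by $bc$ is $\fsl(n)$, so the controlled terms generate $\mathfrak g$ as an ideal. For all $S,T>0$, $t\in\R$ and $k$, we have
\begin{equation}\label{Q}
\inter\cR_T\ne\emptyset,\qquad Q_SQ_T\subset Q_{S+T},\qquad e^{t\mathsf B_k}Q_T\subset Q_T.
\end{equation}
The first relation is Theorem \ref{known}$(ii)$. For the last one, note that along any trajectory the point $e^{\epsilon A+t\mathsf B_k}X(T-\epsilon)$ lies in $\cR_T$ and tends to $e^{t\mathsf B_k}X(T)$ as $\epsilon\downarrow0$. In particular $(I+tbc)Q_T\subset Q_T$. We also use that $\mathbf G$ is transitive on nonzero columns and on nonzero rows, so that the corresponding orbit maps are open.

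\smallskip
\noindent{\it Step 1. For nonzero rows $y,y'$ and $T>0$, there is $h\in\inter Q_T$ with $yh=y'$.}

We first show that $yQ_T$ is dense. Let $\tau=T/(n+1)$. For $g_1,\dots,g_{n+1}\in\inter Q_\tau$ put
\[
h_k=g_1\cdots g_k,\qquad b_k=h_kb,\qquad c_k=ch_k^{-1}.
\]
Choose the $g_k$ one after another so that $yb_k\ne0$ and $c_k\notin\spn\{c_1,\dots,c_{k-1}\}$ for $k\le n$. This is possible because each requirement holds for an open dense set of $g_k$. By \eqref{Q}, for all real $t_1,\dots,t_n$ the set $Q_T$ contains
\[
g_1(I+t_1bc)g_2\cdots g_n(I+t_nbc)g_{n+1}=(I+t_1b_1c_1)\cdots(I+t_nb_nc_n)\,h_{n+1}.
\]
Moreover,
\[
y(I+t_1b_1c_1)\cdots(I+t_nb_nc_n)=y+\sum_{k=1}^ns_kc_k,\qquad s_k=t_k\Big(y+\sum_{j<k}s_jc_j\Big)b_k.
\]
The coefficient of $t_k$ is an affine function of $s$ that is nonzero at $s=0$. So every $s\in\R^n$ outside finitely many affine hyperplanes is attained. Since $c_1,\dots,c_n$ is a basis, $yQ_T$ is dense.

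The dense set $yQ_{T/2}$ meets the open set $y'(\inter Q_{T/2})^{-1}$. This gives $h\in Q_{T/2}\inter Q_{T/2}\subset\inter Q_T$ with $yh=y'$.

\smallskip
\noindent{\it Step 2. Suppose $g\Gamma\subset Q_S$, where $g\in\mathbf G$, $\Gamma\subset\mathbf G$ and $S>0$. Let $y$ be a nonzero row, $Y$ a proper subspace of $\ker y$, and $\tau>0$. Then there are $g'\in\mathbf G$ and $v\in\ker y\setminus Y$ such that $g'(I+tvy)\Gamma\subset Q_{S+\tau}$ for all $t\in\R$.}

By Step 1 there is $h\in\inter Q_\tau$ with $chg=y$. Put $g'=hg$ and $v=g'^{-1}b$. Then $v\ne0$, $yv=cb=0$, and
\[
g'(I+tvy)\Gamma=(I+tbc)\,hg\,\Gamma\subset Q_{S+\tau}.
\]
If $v\in Y$, choose $w\in\ker y\setminus Y$ and a row $z$ with $zv=1$ and $zw=0$. Replace $h$ by $hg(I-\epsilon wz)g^{-1}$, which lies in $\inter Q_\tau$ for small $\epsilon\ne0$. The identity $chg=y$ is preserved, and $v$ becomes $v+\epsilon w\notin Y$.

\smallskip
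\noindent{\it Step 3: conclusion.} Put $L_y=\{I+vy:v\in\ker y\}$. In this group $(I+vy)(I+v'y)=I+(v+v')y$. Apply Step 2 with the same $y$ a total of $n-1$ times, each time enlarging $\Gamma$ by the new factors $I+tvy$ and taking for $Y$ the span of the vectors $v$ already found. We obtain $g''\in\mathbf G$ with
\[
g''L_y\Gamma\subset Q_{S+(n-1)\tau}.
\]
By Gaussian elimination there is $q=q(n)$ such that every element of $\SL(n)$ is a product of at most $q$ matrices $I+tE_{ij}$ with $i\ne j$. Hence $\SL(n)=(L_{e_1^\top}\cdots L_{e_n^\top})^q$. Given $T>0$, take $\tau=T/(1+qn(n-1))$, and start from $\Gamma=\{I\}$ and any $g\in Q_\tau$. After $qn$ repetitions we find that $Q_T$ contains a coset of $\SL(n)$.

For $\mathbf G=\SL(n)$ this means $Q_T=\mathbf G$. For $\mathbf G=\GL(n)$ the same follows from \eqref{Q}, applied to a controlled term of nonzero trace. Finally, for any $X\in\mathbf G$, the open set $X(\inter\cR_{T/2})^{-1}$ meets the dense set $\cR_{T/2}$. So $X\in\cR_{T/2}\cR_{T/2}=\cR_T$. \qed

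\subsection*{D. Proofs of Theorems \ref{sl} and \ref{slgraph}}

\subsubsection*{D.1 Proof of Theorem \ref{sl}}

$(i)$ For $n\ge3$, the algebra $\fsl(n)$ is irreducible and preserves no nonzero bilinear form. So (K) and (F) are necessary.

Assume both, and let $\fl\subset\fsl(n,\CC)$ be the complexification of $\fL$. It is irreducible by Lemma \ref{irr}. It preserves no nonzero complex bilinear form, since the real and imaginary parts of such a form would solve \eqref{form}. By Lemma \ref{lie}$(ii)$ it suffices to find a diagonalizable $H\in\fl$ with eigenvalues $1,-1,0,\dots,0$. A controlled term $C_{ij}$ will do. Otherwise some $E_{ij}$ with $i\ne j$ lies in $\fl$. An irreducible subalgebra of $\fsl(n,\CC)$ is semisimple, so by the Jacobson--Morozov theorem $E_{ij}$ belongs to an $\fsl_2$-triple in $\fl$. As $E_{ij}$ has rank one, $\CC^n$ splits under this triple into one two-dimensional irreducible module and trivial modules. The semisimple element of the triple is the required $H$.

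$(ii)$ Suppose (K) holds and (F) fails. The symmetric and skew-symmetric parts of a solution of \eqref{form} are solutions, so there is a solution $\Omega=\pm\Omega^\top\ne0$. Its kernel is invariant, so $\Omega$ is invertible.

For $Y=E_{ij}$, equation \eqref{form} reads $\pm e_j(\Omega e_i)^\top+(\Omega e_i)e_j^\top=0$. This forces $\Omega e_i\in\R e_j$ and $\Omega^\top=-\Omega$. In particular, $n$ is even if $m_1\ge1$. For $Y=C_{ij}$, with diagonal entries $d_1,\dots,d_n$, the equation reads $(d_k+d_l)[\Omega]_{kl}=0$, and again $\Omega e_i\in\R e_j$.

Thus every edge of $\Gp$ has an endpoint whose column in $\Omega$ is supported on the other endpoint. In particular $[\Omega]_{ij}\ne0$ and $[\Omega]_{ji}\ne0$ on every edge $\{i,j\}$. Suppose $\{i,j\}$ and $\{k,j\}$ are distinct edges. Column $j$ has at least two nonzero entries, so both $\Omega e_i$ and $\Omega e_k$ lie in $\R e_j$. This contradicts invertibility. Hence $\Gp$ is a matching.

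$(iii)$ This follows from Proposition \ref{time}. \qed

\subsubsection*{D.2 Proof of Theorem \ref{slgraph}}

Assume the graph conditions in $(ii)$. By Lemma \ref{order}, strong connectivity of the union is equivalent to (K). Suppose (K) holds and (F) fails. By Theorem \ref{sl}$(ii)$, $\Gp$ is a matching. Then $m_1\ge1$ by assumption, and so $n$ is even. Since $\Gc$ is ordered, $\Gp$ has at most one isolated node, so it is a perfect matching. This was excluded. Theorem \ref{sl} now gives sufficiency in both $(ii)$ and $(i)$.

For necessity, we give in each excluded case a drift with $\Gd$ strongly connected.
\begin{itemize}
\item If $\Gc$ is not ordered, the drift of Lemma \ref{order}$(iii)$ gives a system that is not accessible.
\item If $\Gp$ is a perfect matching, take $A$ and $J$ from \eqref{ladder}. Each controlled term is a traceless $2\times2$ block on one edge, so $\Omega=J$ solves \eqref{form}. The system is not accessible.
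\item If $m_1=0$ and $\Gp$ is a matching whose only isolated node is $n$, take $A=\sum_{i<n}B_{in}$. The permutation matrix exchanging the ends of every edge solves \eqref{form}. The system is not accessible.
\item If $m_1=0$, take $A=\sum_{i\ne j}E_{ij}$. All matrices in $\cR$ have nonnegative entries, so the system is not controllable. \qed
\end{itemize}

\subsection*{E. Proofs of Theorems \ref{gl} and \ref{glgraph}}

If $\Gc$ has a self-loop and (K) holds, then $\fL=\gl(n)$ by Lemmas \ref{irr} and \ref{lie}$(i)$. Together with the necessity of (K) and Proposition \ref{time}, this proves Theorem \ref{gl}$(i)$.

Suppose there is no self-loop. Then $\det X(t)=e^{t\tr A}$, so the system is not controllable, and accessibility requires $\tr A\ne0$. The matrix $e^{-t(\tr A)/n}X(t)$ solves \eqref{sysSL} with drift $A^\circ$ and $m_1=m$. Let $\fL^\circ$ be the Lie algebra of that system. It is the image of $\fL$ under the projection onto $\fsl(n)$ along $\R I$, and $[\fL,\fL]=[\fL^\circ,\fL^\circ]$. Hence $\fL=\gl(n)$ if and only if $\fL^\circ=\fsl(n)$ and $\tr A\ne0$. Theorem \ref{gl}$(ii)$ now follows from Theorem \ref{sl}, and Theorem \ref{glgraph}$(iii)$ from Theorem \ref{slgraph}$(ii)$.

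Theorem \ref{glgraph}$(ii)$ and the sufficiency in $(i)$ follow from Theorem \ref{gl}$(i)$ and Lemma \ref{order}. For the necessity in $(i)$, $\Gc$ must be ordered by Lemma \ref{order}$(iii)$ and must have a self-loop by Theorem \ref{gl}$(ii)$. If it has only self-loops, the drift $\sum_{i\ne j}E_{ij}$ again keeps all entries of $X(t)$ nonnegative. \qed

\subsection*{F. Proof of Theorem \ref{sign}}

Write $\rho_k(X)$ for the action of an invertible matrix $X$ on $\bigwedge^k\R^n$, and $Y^{[k]}=\frac{d}{dt}\rho_k(e^{tY})|_{t=0}$.

\begin{lemma}\label{cone}
Suppose system \eqref{sysSL}, or system \eqref{sysGL} with a self-loop, is accessible and not controllable. Then for some $1\le k\le n-1$, $\cR$ preserves a closed convex cone $\cC\subset\bigwedge^k\R^n$ with nonempty interior and containing no line. The set
\[
\cW=\{Y\in\gl(n):\rho_k(e^{tY})\cC\subset\cC\text{ for all }t\ge0\}
\]
is a closed convex cone containing $A$, $\pm I$, and both signs of every controlled term. If $\pm Y\in\cW$, then $\cW$ is preserved by conjugation with $e^Y$.
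\end{lemma}

\begin{proof}
Let $\pi(X)=(\det X)^{-1/n}X$. Then $\pi(\cR)$ is a connected subsemigroup of $\SL(n)$ with nonempty interior. We claim it is proper. For \eqref{sysSL} this is the hypothesis. For \eqref{sysGL}, suppose $\pi(\cR)=\SL(n)$, and let $E_{ii}$ be a controlled term. The semigroup $\overline\cR$ contains $e^{sE_{ii}}$ for all $s\in\R$. For each $j$ choose $w_j\in\SL(n)$ with $w_jE_{ii}w_j^{-1}=E_{jj}$, and $X_j,X_j'\in\cR$ with $\pi(X_j)=w_j$ and $\pi(X'_j)=w_j^{-1}$. Then
\[
\prod_{j=1}^nX_je^{sE_{ii}}X_j'=\gamma e^sI
\]
with $\gamma>0$ independent of $s$. So $\overline\cR$ contains all positive multiples of $I$, and $\cR$ is dense in $\GL(n)$. Then $\GL(n)=\cR\inter\cR\subset\cR$, a contradiction.

Theorem \ref{known}$(iii)$ now provides $\cC$. The cone $\cW$ is closed, and it is convex by the Lie product formula. It contains $A+u\mathsf B$ for every controlled term $\mathsf B$ and every $u\in\R$, hence also $\pm\mathsf B$. The remaining statements are immediate.
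\end{proof}

Under the hypotheses of Theorem \ref{sign}, the system is accessible exactly when $\Gd$ is strongly connected, by Theorems \ref{slgraph}$(ii)$ and \ref{glgraph}$(ii)$. We assume this from now on.

\smallskip
\noindent{\it Step 1.} We show that the system is not controllable if and only if, for some $1\le k\le n-1$, there is an alternating function $\varepsilon$ from $k$-tuples of distinct nodes to $\{\pm1\}$ such that
\begin{equation}\label{eps}
[A]_{ij}\,\varepsilon(i,L)\,\varepsilon(j,L)\ge0\quad\text{for all $i\ne j$ and all $(k-1)$-tuples $L$ avoiding $i,j$.}
\end{equation}
An alternating $\varepsilon$ specifies an orthant of $\bigwedge^k\R^n$, generated by the vectors $\varepsilon(i_1,\dots,i_k)\,e_{i_1}\wedge\dots\wedge e_{i_k}$. Condition \eqref{eps} says that $A^{[k]}$ has nonnegative off-diagonal entries in this basis. Equivalently, $\rho_k(e^{tA})$ preserves the orthant for $t\ge0$. The condition does not involve the diagonal of $A$. So if it holds, $\cR$ preserves the orthant. The group $\SL(n)$ does not, and the system is not controllable.

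Conversely, if the system is not controllable, take $\cC$ and $\cW$ from Lemma \ref{cone}. The controlled terms and $I$ span the diagonal matrices, so all of these lie in $\cW$. For a set $P$ of $k$ nodes, the operators $e^{-ks}\rho_k(\exp(s\sum_{i\in P}E_{ii}))$ converge, as $s\to\infty$, to the projection onto the coordinate line indexed by $P$. Thus $\cC$ is preserved by all these projections. Having nonempty interior and containing no line, it is an orthant. This gives \eqref{eps}.

\smallskip
\noindent{\it Step 2.} Suppose \eqref{eps} holds. Since $k\le n-1$, a tuple $L$ exists for each pair $i\ne j$, so $(a)$ fails. Condition \eqref{eps} then says that moving one entry of a tuple along an edge of $\Sigma(A)$, to a node not in the tuple, multiplies $\varepsilon$ by the sign of that edge.

For $k=1$ this is the definition of balance. For $k=n-1$, alternating functions correspond to sign vectors through $s_j=\varepsilon(P)\sgn(j,P)$, where $P$ is any tuple omitting $j$ and $\sgn(j,P)$ is the sign of the permutation $(j,P)$. Then $s_is_j=-\varepsilon(i,L)\varepsilon(j,L)$, so \eqref{eps} is antibalance.

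For $2\le k\le n-2$, suppose a node $c$ has three distinct neighbours $a,b,d$. Choose a $(k-2)$-tuple $L$ avoiding these four nodes, and make the moves
\[
(a,b,L)\to(c,b,L)\to(d,b,L)\to(d,c,L)\to(d,a,L)\to(c,a,L)\to(b,a,L).
\]
Each of the three edges is used twice, so $\varepsilon(b,a,L)=\varepsilon(a,b,L)$. This contradicts alternation. Hence $(b)$ fails for every $k$.

\smallskip
\noindent{\it Step 3.} Suppose $(a)$ and $(b)$ both fail. If $\Sigma(A)$ is balanced or antibalanced, \eqref{eps} has a solution with $k=1$ or $k=n-1$. Otherwise $\Sigma(A)$ is connected, unbalanced, and has all degrees at most two. So it is a cycle with negative sign product. Conjugating $A$ by a signed permutation matrix does not affect the solvability of \eqref{eps}. We may therefore assume that the cycle is $1,2,\dots,n$ and that $\{n,1\}$ is its only negative edge. Then $k=2$ and $\varepsilon(i,j)=\sgn(j-i)$ solve \eqref{eps}. \qed

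\subsection*{G. Proof of Theorem \ref{hard}}

We reduce from the NP-complete problem of deciding whether a graph has a cut with at least $\kappa$ edges \cite{gjs}. The use of rationally independent frequencies follows \cite{bdjb}. Let the graph have nodes $1,\dots,\nu$, edge set $F\ne\emptyset$, and maximum cut size $\mu$. Let $p_1,\dots,p_\nu$ be the first $\nu$ primes and put $D_i=\left(\begin{smallmatrix}0&1\\-p_i&0\end{smallmatrix}\right)$.

Let $D$ be block diagonal, with a first $1\times1$ zero block and a block $D_i\otimes I_2+I_2\otimes D_j$ for each $\{i,j\}\in F$. Let the column $b$ have entry $1$ in the first position of each block and $0$ elsewhere. Let the row $c$ be $b^\top$ with its first entry replaced by $\gamma=2\kappa-|F|-\frac12\ne0$. Put
\[
A=\begin{pmatrix}0&c\\ b&D\end{pmatrix},\qquad g(t)=ce^{tD}b=\gamma+\sum_{\{i,j\}\in F}\cos(\sqrt{p_i}\,t)\cos(\sqrt{p_j}\,t).
\]
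The matrix $A$ is computable in polynomial time.

The numbers $\sqrt{p_i}$ are linearly independent over $\mathbb Q$. So the eigenvalues of $D$ are distinct and lie on the imaginary axis, and each contributes a nonzero term to $g$. Hence $(D,b)$ is controllable and $(c,D)$ is observable. This gives (K1) and (K2), and (K3) is trivial. The system is accessible by Theorem \ref{gl}$(i)$. By Kronecker's theorem,
\[
\inf_{t\ge0}g(t)=\gamma+\min_{x\in[-1,1]^\nu}\sum_{\{i,j\}\in F}x_ix_j=\gamma+|F|-2\mu=2(\kappa-\mu)-\tfrac12,
\]
since the minimum is attained at a vertex of the cube. So $g$ is positive if $\mu<\kappa$, and takes a negative value if $\mu\ge\kappa$. We show that the system is controllable exactly in the second case.

\smallskip
\noindent{\it Case $\mu<\kappa$.} The entry $\xi(t)=[X(t)]_{11}$ satisfies
\[
\dot\xi(t)=u(t)\xi(t)+\int_0^tg(t-s)\xi(s)\,ds,\qquad\xi(0)=1.
\]
Up to a first zero we would have $\dot\xi\ge u\xi$, so $\xi$ has no zero. The system is not controllable.

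\smallskip
\noindent{\it Case $\mu\ge\kappa$.} Fix $t_0$ with $g(t_0)<0$. Suppose the system is not controllable, and take $k,\cC,\cW$ from Lemma \ref{cone}. Write $A=\Delta+N_++N_-$, where
\[
\Delta=\begin{pmatrix}0&0\\0&D\end{pmatrix},\qquad N_+=\begin{pmatrix}0&c\\0&0\end{pmatrix},\qquad N_-=\begin{pmatrix}0&0\\b&0\end{pmatrix}.
\]
Conjugating $A$ by $e^{sE_{11}}$ gives $\Delta+e^sN_++e^{-s}N_-\in\cW$. Letting $s\to\pm\infty$, we get $N_\pm\in\cW$.

We have $\rho_k(e^{sE_{11}})=\Pi_0+e^s\Pi_1$, with complementary projections $\Pi_0,\Pi_1$. Letting $s\to\pm\infty$ shows that both preserve $\cC$. Hence so does
\[
\Phi(t)=\Pi_0\rho_k(e^{tA})\Pi_0+\Pi_1\rho_k(e^{tA})\Pi_1,\qquad t\ge0.
\]
Since $\Phi(0)=I$ and $\Phi'(0)=\Delta^{[k]}$, we have $\Phi(t/q)^q\to\rho_k(e^{t\Delta})$ as $q\to\infty$. Thus $\Delta\in\cW$.

If $Y\in\cW$ is diagonalizable with spectrum on the imaginary axis, then $-Y\in\cW$, because the closure of $\{e^{tY}:t\ge0\}$ is a compact group. This applies to $\Delta$, so $N'=e^{t_0\Delta}N_-e^{-t_0\Delta}\in\cW$. It also applies to $Y=N_++N'$, which satisfies $Y^3=g(t_0)Y$. Therefore $-N_+=-Y+N'\in\cW$.

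As $N_+$ is nilpotent of rank one, $\rho_k(e^{tN_+})=I+tN_+^{[k]}$. So $x+tN_+^{[k]}x\in\cC$ for all $x\in\cC$ and all $t\in\R$. Since $\cC$ contains no line and has nonempty interior, $N_+^{[k]}=0$. This is impossible, because $N_+\ne0$ and $\fsl(n)$ acts faithfully on $\bigwedge^k\R^n$ for $1\le k\le n-1$. Hence the system is controllable. \qed

\begin{thebibliography}{99}\small

\bibitem{wang} X. Wang, B. Li, J.-S. Li, I. R. Petersen and G. Shi, Controllability and accessibility on graphs for bilinear systems over Lie groups, arXiv:2007.11929, 2020. Theorem and example numbers refer to this version.

\bibitem{wang2} X. Wang, B. Li, J.-S. Li, I. R. Petersen and G. Shi, Structural controllability on graphs for drifted bilinear systems over Lie groups, arXiv:2103.12915, 2021.

\bibitem{brockett72} R. W. Brockett, System theory on group manifolds and coset spaces, \emph{SIAM J. Control} 10, 1972.

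\bibitem{js} V. Jurdjevic and H. J. Sussmann, Control systems on Lie groups, \emph{J. Differential Equations} 12, 1972.

\bibitem{sj} H. J. Sussmann and V. Jurdjevic, Controllability of nonlinear systems, \emph{J. Differential Equations} 12, 1972.

\bibitem{elliott} D. L. Elliott, \emph{Bilinear Control Systems: Matrices in Action}, Springer, 2009.

\bibitem{sontag} E. D. Sontag, Controllability is harder to decide than accessibility, \emph{SIAM J. Control Optim.} 26, 1988.

\bibitem{jk} V. Jurdjevic and I. Kupka, Control systems on semi-simple Lie groups and their homogeneous spaces, \emph{Ann. Inst. Fourier} 31, 1981.

\bibitem{gb} J.-P. Gauthier and G. Bornard, Contr\^olabilit\'e des syst\`emes bilin\'eaires, \emph{SIAM J. Control Optim.} 20, 1982.

\bibitem{dss} A. L. dos Santos and L. A. B. San Martin, Controllability of control systems on complex simple Lie groups and the topology of flag manifolds, arXiv:1104.5030, 2011.

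\bibitem{smt} L. A. B. San Martin and P. A. Tonelli, Semigroup actions on homogeneous spaces, \emph{Semigroup Forum} 50, 1995.

\bibitem{ccsv} E. V. Castelani, J. A. N. Cossich, A. J. Santana and E. C. Viscovini, Invariant cones for semigroups and controllability of bilinear control systems, arXiv:2107.11475, 2021.

\bibitem{zl} W. Zhang and J.-S. Li, Analyzing controllability of bilinear systems on symmetric groups: mapping Lie brackets to permutations, arXiv:1708.02332, 2017.

\bibitem{tbg} A. Tsopelakos, M.-A. Belabbas and B. Gharesifard, Classification of the structurally controllable zero-patterns for driftless bilinear control systems, \emph{IEEE Trans. Control Netw. Syst.} 6, 2019.

\bibitem{czl} G. Cheng, W. Zhang and J.-S. Li, Combinatorics-based approaches to controllability characterization for bilinear systems, arXiv:2009.03430, 2020.

\bibitem{brockett83} R. W. Brockett, Linear feedback systems and the groups of Galois and Lie, \emph{Linear Algebra Appl.} 50, 1983.

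\bibitem{rueppel} F. R\"uppel, \emph{Accessibility of Bilinear Interconnected Systems}, doctoral thesis, Universit\"at W\"urzburg, 2014.

\bibitem{bdhsy} D. Burgarth, D. D'Alessandro, L. Hogben, S. Severini and M. Young, Zero forcing, linear and quantum controllability for systems evolving on networks, \emph{IEEE Trans. Automat. Control} 58, 2013.

\bibitem{ag} M. Abdelgalil and T. T. Georgiou, Collective steering in finite time: controllability on $\mathrm{GL}^+(n,\R)$, arXiv:2411.18766, 2024.

\bibitem{lzt} F. Liu, Y. Zhang and P. Tsiotras, Reachability analysis of the state transition and state covariance matrices for an LTV system, arXiv:2604.24691, 2026.

\bibitem{cm} J.-P. Corfmat and A. S. Morse, Decentralized control of linear multivariable systems, \emph{Automatica} 12, 1976.

\bibitem{sachkov} Yu. L. Sachkov, On invariant orthants of bilinear systems, \emph{J. Dynam. Control Systems} 4, 1998.

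\bibitem{wm} E. Weiss and M. Margaliot, A generalization of linear positive systems with applications to nonlinear systems: invariant sets and the Poincar\'e--Bendixson property, \emph{Automatica} 123, 2021.

\bibitem{katz} N. M. Katz, \emph{Exponential Sums and Differential Equations}, Princeton University Press, 1990.

\bibitem{gjs} M. R. Garey, D. S. Johnson and L. Stockmeyer, Some simplified NP-complete graph problems, \emph{Theoret. Comput. Sci.} 1, 1976.

\bibitem{bdjb} P. C. Bell, J.-C. Delvenne, R. M. Jungers and V. D. Blondel, The continuous Skolem--Pisot problem, \emph{Theoret. Comput. Sci.} 411, 2010.

\end{thebibliography}
\end{document}
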